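# Bernoulli iVAE: Identifying Deep Latent Variable Models from Binary Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identifiability of variational autoencoders (VAEs) with binary outputs. The theory of the identifiable VAE (iVAE) covers continuous observations, and the binary case was left open when its original proof was withdrawn. We resolve it for generic neural decoders with analytic activations. Let the hidden layers have $N$ parameters and let the last of them have width $d$. We prove that $d+O(\sqrt d+N^{1/4})$ output bits generically determine the joint law of the logits, exactly and among all networks of the same architecture. Consequently, $2n+1$ segments identify $n$ conditionally Gaussian latent variables up to permutation, scale and shift, as they do for continuous data. For fixed $d$, our number of bits is $O(\log N)$, and this order is necessary. For the original MNIST architecture of the VAE, the theorem asks for 694 bits, and 784 are available.

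## 1 Introduction

A VAE (Kingma & Welling, 2014) explains observations by a latent variable and a neural decoder. To interpret the latent variable, we need *identifiability*: models that fit the observed distribution equally well should agree, up to a simple transformation. Khemakhem et al. (2020) obtain this for iVAE, whose prior depends on an observed auxiliary variable such as a segment label.

Their proof has two steps. It first removes additive noise by deconvolution, and then compares the noiseless laws across segments. The first step is unavailable for the Bernoulli decoder, the standard choice for binarized images and questionnaires. An early version of their paper gave a proof for discrete data that was later found incorrect, and the final version says that this case "requires a bespoke identifiability theory".

The obstacle is that $p$ bits supply only $2^p-1$ numbers per segment. No deconvolution can recover an arbitrary law from them. A network has finitely many parameters, so identification remains possible, but counting does not prove it. The probabilities have no closed form, each new bit brings new unknown weights, and a distant network could fit as well as the true one.

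We treat the vector of *logits* as the quantity to be recovered. The bits depend on the latent variable only through this vector, and it is the noiseless observation that the continuous theory needs. We show that binarization generically loses no information about its law.

Sec. 3 identifies the logits and Sec. 4 identifies the latent variable. All proofs are in Sec. A. Our contributions are:

1) exact, global identification of the logit law for generic deep Bernoulli decoders, with an explicit number of bits;
2) identifiability of Bernoulli iVAE under the same condition on the segments as in the continuous case;
3) a lower bound showing that the number of bits must grow with the network.

### 1.1 Related work

**Identifiable representation.** Hyvärinen et al. (2019) and Khemakhem et al. (2020) identify nonlinear mixtures using auxiliary variables, and Sorrenson et al. (2020) sharpen the conclusion for Gaussian priors. Kivva et al. (2022) replace the auxiliary variable by a mixture prior. These results need continuous observations.

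**Binary observations.** Hyttinen et al. (2022) study linear mixing with a probit link. They prove non-identifiability with two bits and give numerical evidence of identifiability with more. Cui & Xu (2026) consider linear logits with an unspecified latent law, and bound the discrepancy between equivalent models by $C\exp\{-c(\log p)^2\}$. Our family of laws is finite-dimensional, but the decoder is deep and the identification is exact at finite $p$. To our knowledge, this has not been shown before for a nonlinear Bernoulli decoder with a continuous latent variable.

**Discrete latent variables.** Allman et al. (2009) show that logarithmically many bits generically identify a finite mixture. Their tool, Kruskal's theorem, also applies to deep models with discrete layers (Feldman & Gu, 2026). It needs finitely many latent states.

**Others.** Our bound contains the term $d+\sqrt{2d}$ known from linear factor analysis (Ledermann, 1937; Bekker & ten Berge, 1997). Passing from local to global uniqueness by means of redundancy is an idea from rigidity theory (Tanigawa, 2015) and secant varieties (Massarenti & Mella, 2024). Those settings are algebraic, whereas our probabilities need not even be analytic in the weights.

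## 2 Setup and preliminaries

### 2.1 Bernoulli decoders

Let $Z\sim\mathcal N(0,I_n)$ and $\sigma(y)=1/(1+e^{-y})$. The last hidden layer is $H=h_\theta(Z)\in\mathbb R^d$, and we write $\tilde H=(1,H)$. Output $i\in[p]$ has parameter $w_i=(b_i,a_i)\in\mathbb R\times\mathbb R^d$. The model is
$$
Y_i=w_i\cdot\tilde H,\qquad X_i\mid Z\sim\mathrm{Bern}(\sigma(Y_i))\ \text{ independently}. \tag{1}
$$
Only $X\in\{0,1\}^p$ is observed. The full parameter is $\omega=(\theta,w)\in\Omega=\mathbb R^N\times\mathbb R^{p(d+1)}$, and $f_\omega$ denotes the decoder $Z\mapsto Y$. A prime marks a second model of the same architecture.

We assume the following throughout.

**(M1)** (Analytic network) $h_\theta$ is a fully connected network of any depth, with weights and biases $\theta$. Its activations are real-analytic, and each of their derivatives of order at least one is bounded.

**(M2)** (Non-degeneracy) For some $\theta$, the functions $1,h_{\theta,1},\dots,h_{\theta,d}$ are linearly independent.

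Tanh, sigmoid, softplus, GELU, SiLU and the identity satisfy (M1). Condition (M2) holds if no activation is affine, and also for a single linear layer with $d\le n$. One of our conclusions uses a further condition.

**(M3)** (Bounded features) The activation of the last hidden layer is bounded.

### 2.2 Logits and identification

Knowing the law of $X$ is equivalent to knowing the moments
$$
G(\omega)=\Big(\mathbb E\prod_{i\in S}\sigma(Y_i)\Big)_{S\subseteq[p]}.
$$

**Definition 1.** A parameter $\omega$ is *logit-identified* if every $\omega'\in\Omega$ with $G(\omega')=G(\omega)$ satisfies $Y'\overset d=Y$. The set of all other parameters is denoted by $\mathcal B$.

The competitor $\omega'$ is arbitrary. It need not be generic, injective, or close to $\omega$.

## 3 Identification of the logits

### 3.1 Number of bits and local identifiability

Put $M=N+(d+1)^2$ and, for $j\in[d]$,
$$
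k_j=\max\Big\{k:\binom{j+k}{k}\le M\Big\}.
$$
This sequence is non-increasing. Let $d_0$ be the number of $j$ with $k_j\ge4$, and let $q\ge0$ be the least integer with $\binom q2\ge d-d_0$. Define
$$
p^*=d+3+q+\sum_{j\le d_0}\lceil\log_2k_j\rceil. \tag{2}
$$
We have $q\le\sqrt{2d}+2$ and $d_0\le(24M)^{1/4}$. Only $O(M^{1/9})$ terms of the sum exceed 3, and none exceeds $\lceil\log_2M\rceil$. Hence
$$
p^*=d+O(\sqrt d+N^{1/4}),\qquad\text{and}\qquad p^*=O(\log N)\ \text{ for fixed }d.
$$

**Proposition 1** (Local identification). *Let $p\ge p^*-1$. For almost every $\omega$, each direction in $\ker dG(\omega)$ leaves $\mathbb E\varphi(Y)$ stationary, for all smooth bounded $\varphi$ with bounded gradient.*

The proof sends the output biases to $-\infty$. The moments then sample the Laplace transform of $H$ at the subset sums of the $a_i$. We construct weights whose subset sums coincide often enough to fix the weights relative to each other, and are varied enough to detect every change of the network.

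### 3.2 Global identification

**Theorem 1** (Identification of the logit law). *Let $p\ge p^*$. Then*

1) *under (M3), $\mathcal B$ has Lebesgue measure zero;*
2) *with or without (M3), $\mathcal B$ is meagre, that is, a countable union of nowhere dense sets.*

By Proposition 1, any one bit is redundant. Thus, if the true weights of one output move, a competitor can respond only by moving that output. A differential identity forces this response to be affine, and properties of $\sigma$ then force the logit laws to agree.

The output layer can be injective only if $p\ge d$. When $N=o(d^4)$, the theorem needs only $(1+o(1))d$ bits.

As an example, Kingma & Welling (2014) use $d=500$ tanh units and $p=784$ for MNIST. With $n=20$, we have $N=10500$, $M=261501$, $d_0=47$ and $q=31$, and the sum in (2) is 160. So $p^*=694$, and almost every decoder of this architecture is logit-identified.

**Corollary 1** (Consistency). *Let $\omega\notin\mathcal B$. Maximize the likelihood of i.i.d. observations over a compact set containing $\omega$. Then, almost surely, the fitted logit law converges weakly to the true one.*

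## 4 Identification of Bernoulli iVAE

### 4.1 Recovery of the latent variable

Now a segment label $u\in[m]$ is observed. The prior in segment $u$ is $\pi_u=\mathcal N(\mu_u,\operatorname{diag}(s_u^2))$, with positive variances, and the decoder is shared. Let $\lambda_u=(\mu_u/s_u^2,\,-1/(2s_u^2))\in\mathbb R^{2n}$ be the natural parameter. We use the condition of Khemakhem et al. (2020), which can be met with $m=2n+1$.

**(D1)** (Variability) The vectors $\lambda_u-\lambda_1$ span $\mathbb R^{2n}$.

**Theorem 2** (Identification of the latent variable). *Let $p\ge p^*$, and fix any priors satisfying (D1). The following holds for all $\omega$ outside a meagre set, which also has measure zero under (M3). Suppose that $\omega'$, with factorized Gaussian priors $\pi_u'$, gives the same law of $X$ in every segment, and that $f_\omega$ and $f_{\omega'}$ are injective. Then*
$$
f_{\omega'}=f_\omega\circ\mathcal A,\qquad \mathcal A(z)=\Pi Dz+c,
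$$
*where $\Pi$ is a permutation matrix and $D$ is invertible and diagonal. Moreover, $\mathcal A$ maps $\pi_u'$ to $\pi_u$ for every $u$.*

Thus the joint law of $(Z,X)$ in each segment, and with it the posterior, is identified up to $\mathcal A$. Injectivity is inherited from the continuous theory. It holds if the widths do not decrease, the weight matrices have full rank, and the activations are strictly increasing.

### 4.2 Dependence on the size of the network

**Proposition 2** (Lower bound). *Take $n=1$ and two tanh layers of widths $k$ and $d=2$, so that $N=4k+2$. Fix any $m\ge1$ Gaussian priors. Suppose $p\ge2$ and $m(2^p-1)<k$. Then there is a nonempty open set of injective decoders, each of which gives the same laws of $X$ as another injective decoder with a different range and different logit laws.*

For these networks and fixed $m$, order $\log N$ bits are therefore necessary and sufficient. In particular, with finitely many bits and segments, the iVAE theorem does not hold over all injective decoders. Some restriction such as a fixed architecture is needed.

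## 5 Conclusion

For generic analytic networks, finitely many bits determine the law of the logits, and Bernoulli iVAE is as identifiable as its continuous counterpart. Three questions remain. We do not cover piecewise linear activations or competitors of larger architecture. For unbounded features, we prove that the exceptional set is meagre but not that it is null. Finally, we do not know whether fewer than $d$ bits can identify the logit law in general.

## References

- E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- P. Bekker, J. ten Berge. Generic global identification in factor analysis. *Linear Algebra Appl.*, 1997.
- C. Cui, G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052, 2026.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
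- J. Feldman, Y. Gu. Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523, 2026.
- A. Galligo. À propos du théorème de préparation de Weierstrass. *Lecture Notes in Math.* 409, 1974.
- A. Hyttinen, V. Barin-Pacela, A. Hyvärinen. Binary independent component analysis: a non-stationarity-based approach. *UAI*, 2022.
- A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
- F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 1938.
- I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020; corrigendum in arXiv:1907.04809v4.
- D. Kingma, M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
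- W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 1937.
- A. Massarenti, M. Mella. Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.*, 2024.
- P. Sorrenson, C. Rother, U. Köthe. Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN). *ICLR*, 2020.
- S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B*, 2015.

## A Proofs

By (M1), $h_\theta(z)$ is analytic in $(\theta,z)$. Locally uniformly in $\theta$, it grows at most linearly in $z$, and its $\theta$-derivatives grow at most polynomially. So $H$ has all exponential moments, and the expectations below may be differentiated under the integral. Since $\sigma$ is bounded and holomorphic on $|\operatorname{Im}y|\le\pi/2$, both $G$ and $dG$ are analytic in the biases $b_i$.

We use repeatedly that a nonzero analytic function has a null zero set. Call $\theta$ *non-degenerate* if $\mathbb E\tilde H\tilde H^\top$ is invertible. By (M2), such $\theta$ form an open set of full measure. A function is *flat* at a point if its Taylor series there is zero. We write $e_0=(1,0,\dots,0)\in\mathbb R^{d+1}$.

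### A.1 Directions that do not move the logit law

Let $L(s)=\mathbb Ee^{s\cdot H}$ and $\ell(s)=\mathbb E[\tilde He^{s\cdot H}]$. For $\dot\theta\in\mathbb R^N$ and $B\in\mathbb R^{(d+1)\times d}$, define the entire function
$$
\mathcal T_\theta(\dot\theta,B)(s)=\partial_{\dot\theta}L(s)+\ell(s)\cdot Bs=\mathbb E[(s\cdot\xi)e^{s\cdot H}],\qquad \xi=\partial_{\dot\theta}h_\theta(Z)+B^\top\tilde H. \tag{3}
$$
Let $r(\theta)$ be the rank of the linear map $\mathcal T_\theta$, and let $r^*=\max_\theta r(\theta)$. Put
$$
K(\omega)=\{(\dot\theta,(Ba_i)_i):\mathcal T_\theta(\dot\theta,B)=0\},\qquad R_p=(p-d)(d+1)+r^*.
$$

**Lemma 1.** *Let $p\ge d$. Directions in $K(\omega)$ leave $\mathbb E\varphi(Y)$ stationary for all $\varphi$ as in Proposition 1. The rank of $dG$ is at most $R_p$ everywhere. If it equals $R_p$ at $\omega$ and the $a_i$ span $\mathbb R^d$, then $\ker dG(\omega)=K(\omega)$.*

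*Proof.* Along such a direction, $\dot Y_i=a_i\cdot\xi$. The function (3) vanishes for imaginary $s$ too. Fourier inversion gives $\mathbb E[\xi\cdot\nabla\chi(H)]=0$ for $\chi\in C_c^\infty$. A cutoff extends this to smooth bounded $\chi$ with bounded gradient. This proves the first claim, and hence $K(\omega)\subseteq\ker dG(\omega)$.

If the $a_i$ span, then $K(\omega)$ has codimension $(p-d)(d+1)+r(\theta)\le R_p$. The other claims follow, because such $\omega$ are dense and rank is lower semicontinuous. ∎

**Lemma 2.** *We have $r(\theta)=r^*$ for almost every $\theta$.*

*Proof.* Write $r=r^*$. Choose $\theta^*$, directions $\zeta_1,\dots,\zeta_r$ and points $s_1,\dots,s_r$ with $\det[\mathcal T_{\theta^*}(\zeta_k)(s_l)]\ne0$. By (3), $\mathcal T_\theta(\zeta_k)(s_l)=\mathbb E\,m_{kl}(\theta,Z)$ with $m_{kl}$ analytic.

For $\tau>0$, let $\theta_\tau$ be $\theta$ with its first weight matrix multiplied by $\tau$. Then $h_{\theta_\tau}(z)=h_\theta(\tau z)$. Hence $r(\theta_\tau)=r$ whenever $D(\theta,\tau)=\det[\mathbb E\,m_{kl}(\theta,\tau Z)]$ is nonzero.

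Use an independent copy of $Z$ in each row, and pass to polar coordinates in $\mathbb R^{nr}$:
$$
D(\theta,\tau)=(2\pi\tau^2)^{-nr/2}\int_0^\infty I(\theta,\rho)\,e^{-\rho^2/(2\tau^2)}\,d\rho .
$$
Here $I(\theta,\rho)$ is the integral of $\det[m_{kl}(\theta,z_k)]$ over the sphere of radius $\rho$. It is continuous and grows at most exponentially in $\rho$. It is analytic in $\theta$ because the sphere is compact.

Some $\rho_0$ has $I(\theta^*,\rho_0)\neq0$, so $I(\theta,\rho_0)\ne0$ for almost every $\theta$. For these $\theta$, uniqueness and analyticity of the Laplace transform give $D(\theta,\tau)\ne0$ for almost every $\tau$. By Fubini's theorem, some $\tau$ has $r(\theta_\tau)=r$ for almost every $\theta$. The map $\theta\mapsto\theta_\tau$ is a linear bijection. ∎

### A.2 Proof of Proposition 1

The next lemma combines the usual argument for generalized Wronskians with the one for generic initial ideals (Galligo, 1974).

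**Lemma 3.** *Let $V$ be a space of analytic functions on $\mathbb R^d$ with $\dim V\le M$. There are a point $x$, a basis $v_1,\dots,v_d$ and a finite set $\mathcal E\subset\mathbb N^d$ such that*

1) *the functionals $\delta_\alpha f=\partial_{v_1}^{\alpha_1}\cdots\partial_{v_d}^{\alpha_d}f(x)$, $\alpha\in\mathcal E$, form a basis of $V^*$;*
2) *$\alpha_j+\dots+\alpha_d\le k_j$ for all $\alpha\in\mathcal E$ and all $j$.*

*Proof.* Let $1_j$ be the unit multi-indices. Fix a graded monomial order with $1_1\prec\dots\prec1_d$. For each basis $v$, the $\delta_\alpha$ span $V^*$ by analyticity. The rank of each initial segment of the $\delta_\alpha$ is maximal on a dense open set of $(x,v)$. Choose $(x,v)$, with $v$ a basis, that maximizes these ranks up to the first segment that can span $V^*$.

Let $\mathcal E$ consist of those $\alpha$ for which $\delta_\alpha$ is not a combination of its predecessors. This set is constant near $(x,v)$ and satisfies 1). For $\alpha\notin\mathcal E$, we have locally
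$$
\delta_\alpha=\sum_{\beta\in\mathcal E,\ \beta\prec\alpha}c_\beta(x,v)\,\delta_\beta
$$
with smooth coefficients. Differentiating in $x$ along $v_j$ shows $\alpha+1_j\notin\mathcal E$. If $\alpha_j\ge1$ and $l>j$, differentiating in $v_j$ along $v_l$ shows $\alpha-1_j+1_l\notin\mathcal E$.

Thus $\mathcal E$ is closed under lowering an entry, and under moving a unit to a smaller index. If $\alpha\in\mathcal E$ has $\alpha_j+\dots+\alpha_d=k$, then $\mathcal E$ contains all $\binom{j+k}{k}$ multi-indices of degree at most $k$ supported on $[j]$. Since $|\mathcal E|\le M$, we get $k\le k_j$. ∎

We now prove that
$$
p\ge p^*-1\quad\Longrightarrow\quad\operatorname{rank}dG=R_p\ \text{ almost everywhere}. \tag{4}
$$
Proposition 1 then follows from Lemma 1. By Lemma 2, we may fix a non-degenerate $\theta$ with $r(\theta)=r^*$.

**Reduction to one choice of weights.** Write $a_S=\sum_{i\in S}a_i$ and $\dot w_S=\sum_{i\in S}\dot w_i$. Multiply row $S$ of $dG$ by $\exp(-\sum_{i\in S}b_i)$, and let all $b_i\to-\infty$. By dominated convergence, the row tends to
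$$
\Lambda_S(\dot\theta,\dot w)=\partial_{\dot\theta}L(a_S)+\ell(a_S)\cdot\dot w_S.
$$
It suffices to find one spanning family $(a_i)$ with $\ker\Lambda\subseteq K$; note that $K$ does not depend on $b$. Indeed, $\Lambda$ is analytic in $a$, so it then has rank at least $R_p$ for almost every $a$. For each such $a$, so does $dG$ for some $b$, and hence for almost every $b$.

**The weights.** Apply Lemma 3 to the span $V$ of the functions $\partial_{\theta_j}L$, $\ell_k$ and $s_l\ell_k$. There are $M$ of them. Label one output 0 and give it $a_0=x$. Each other output has $a_i=\epsilon u_i$, where $\epsilon>0$ is small and the $u_i$ are as follows.

- For each $j\le d_0$, a *ladder* consists of $v_j$ followed by $v_j,2v_j,\dots,2^{m_j-1}v_j$, where $m_j=\lceil\log_2k_j\rceil$.
- For each $j>d_0$, there is an output $v_j$. We identify these outputs with the *edges* of a simple graph on $q$ vertices.
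- Each *vertex* has an output, equal to the sum of its incident edges.
- All remaining outputs are *spare* and equal $v_1+\dots+v_d$. By (2), there is at least one.

The ladder, edge and vertex outputs form the *core*. We use the following fact finitely many times.

(T) For any vector $u$, any basis $u^1,\dots,u^d$ and all small $\epsilon$, the vectors $\ell(\epsilon u)$ and $\ell(\epsilon u+\epsilon u^k)$, $k\in[d]$, span $\mathbb R^{d+1}$.

Indeed, the first vector and the difference quotients tend to $\mathbb E\tilde H$ and $\mathbb E[\tilde H(u^k\cdot H)]$. These are the images of a basis under $\mathbb E\tilde H\tilde H^\top$.

Let $(\dot\theta,\dot w)\in\ker\Lambda$. None of the conditions on $\epsilon$ below depends on this vector.

**Step 1: the core moves linearly.** Suppose $u_i=\sum_{j\in S}u_j$ with $i\notin S$, and suppose the outputs outside $S\cup\{0,i\}$ span $\mathbb R^d$. If $T$ is empty or consists of one outside output, then
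$$
0=\Lambda_{\{i\}\cup T}-\Lambda_{S\cup T}=\ell(a_i+a_T)\cdot(\dot w_i-\dot w_S).
$$
By (T), $\dot w_i=\dot w_S$.

This applies to each ladder output after the first. It is the sum of its predecessors, and the other $v_j$ together with a spare output span. It also applies to each vertex, because an incident edge is recovered from its other endpoint and the non-incident edges.

Define $B$ by $B(\epsilon v_j)=\dot w_i$, where $i$ is the first output listed for $v_j$. Then $\dot w_i=Ba_i$ on the whole core.

**Step 2: the subset sums separate $V$.** We claim that, for small $\epsilon$, a function $f\in V$ is zero if $f(x+a_S)=0$ for all subsets $S$ of the core.

The edge and vertex outputs still span $\operatorname{span}(v_j:j>d_0)$ after any two are deleted. To see this, take a linear functional that is nonzero on an edge. For each endpoint, it is nonzero on that vertex or on another edge at it. The graph is simple, so this gives three distinct outputs.

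Consequently, if $S$ has at most two edge or vertex outputs and $j>d_0$, then $\partial_{v_j}\prod_{i\in S}\partial_{u_i}$ is a combination of such products over sets of size $|S|+1$. By induction, products over sets of size at most three span all monomials of degree at most three in the $\partial_{v_j}$, $j>d_0$.

The subset sums of ladder $j$ include $0,v_j,\dots,k_jv_j$. So the finite differences
$$
\prod_{j\le d_0}\Delta_{\epsilon v_j}^{\alpha_j}\prod_{i\in S}\Delta_{\epsilon u_i}f(x),
$$
with $\alpha_j\le k_j$ and $S$ a set of at most three edge or vertex outputs, use only the stated values of $f$. After division by powers of $\epsilon$, they converge to the corresponding derivatives. Every $\alpha\in\mathcal E$ has $\alpha_j\le k_j$ and $\sum_{j>d_0}\alpha_j\le3$, so these limits span $V^*$. Spanning is an open condition, which proves the claim.

**Step 3: conclusion.** Put $\delta=\dot w_0-Bx$ and $f=\mathcal T_\theta(\dot\theta,B)+\ell\cdot\delta\in V$. For $S$ in the core, $f(x+a_S)=\Lambda_{S\cup\{0\}}=0$. So $f=0$ by Step 2.

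Also $\mathcal T_\theta(\dot\theta,B)(a_S)=\Lambda_S=0$, so $\ell(a_S)\cdot\delta=0$. By (T), $\delta=0$, and thus $\mathcal T_\theta(\dot\theta,B)=0$.

For a spare output $i$, we now have $0=\Lambda_{S\cup\{i\}}=\ell(a_i+a_S)\cdot(\dot w_i-Ba_i)$. By (T), $\dot w_i=Ba_i$. Hence $(\dot\theta,\dot w)\in K$. ∎

### A.3 Lemmas for global identification

From now on $p\ge p^*$, so $p\ge d+3$. Let $G_{-i}$ be the moment map of the model without output $i$. Let $\Omega_0$ be the set of $\omega$ such that

- $\theta$ is non-degenerate, and any $d$ of the $a_i$ are independent;
- $dG$ has rank $R_p$, and each $dG_{-i}$ has rank $R_{p-1}$.

By Lemma 1 and (4), $\Omega_0$ is open and has full measure.

**Lemma 4** (Smooth choice of a competitor). *Suppose $\mathcal B$ is not null (respectively, not meagre). There are an open set $U\subseteq\Omega_0$ and a smooth map $\psi:U\to\Omega_0$ such that $\omega$ and $\psi(\omega)$ always have different logit laws, and*
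$$
E=\{\omega\in U:G(\psi(\omega))=G(\omega)\}
$$
*has positive measure (respectively, nonempty interior).*

*Proof.* Write $R=R_p$. The set $\mathcal O$ of pairs with different logit laws is open, since characteristic functions are continuous in $\omega$. The set where $dG$ has rank $R$ has a countable base of open sets $V_j$, each of which $G$ submerses onto an embedded $R$-manifold $\mathcal M_j$.

Let $C$ be the union of $G(\{\operatorname{rank}dG<R\})$ and the sets $\mathcal M_j\setminus G(V_j\cap\Omega_0)$. It is $\sigma$-compact and has zero $R$-dimensional Hausdorff measure. For the first set, this is Sard's theorem for $C^\infty$ maps in the form of Federer (1969, Theorem 3.4.3). For the others, it holds because their preimages in $V_j$ are null. Thus $G^{-1}(C)$ is a null $F_\sigma$ set, and so it is also meagre.

Let $\omega\in(\mathcal B\cap\Omega_0)\setminus G^{-1}(C)$. It has a competitor in some $V_j$ with $\{\omega\}\times V_j\subseteq\mathcal O$. By the definition of $C$, it has such a competitor $\omega'$ in $\Omega_0$.

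The constant rank theorem gives a small neighborhood $V'$ of $\omega'$, an open set $W\supseteq G(V')$, and a smooth map $\chi:W\to V'$ such that $G\circ\chi$ is the identity on $G(V')$. We may choose them and $U\ni\omega$ so that $G(U)\subseteq W$ and $U\times V'\subseteq\mathcal O\cap\Omega_0^2$. Set $\psi=\chi\circ G$.

Countably many such products $U\times V'$ cover all these pairs. So the corresponding sets $E$ cover $\mathcal B$, apart from a set that is both null and meagre. Each $E$ is closed in its $U$, and the claim follows. ∎

A *feature vector* is an invertible affine image of $h_\theta(Z)$ with $\theta$ non-degenerate. Its range is connected and lies in no affine hyperplane.

**Lemma 5** (Completeness). *Let $H$ be a feature vector, and let $\eta$ be continuous with polynomial growth. If $w\mapsto\mathbb E[\eta(H)\sigma(w\cdot\tilde H)]$ is flat at some $w^0$, then $\eta=0$ on the range of $H$.*

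*Proof.* For a multi-index $\alpha$, the function $t\mapsto\mathbb E[\eta(H)H^\alpha\sigma(w^0\cdot\tilde H+t)]$ is bounded and analytic. Its derivatives of order at least $|\alpha|$ vanish at 0, so it is constant. Its limits at $\pm\infty$ give $\mathbb E[\eta(H)H^\alpha]=0$. Hence the entire function $\mathbb E[\eta(H)e^{is\cdot H}]$ vanishes, and $\eta(H)=0$ almost surely. Continuity and the full support of $Z$ finish the proof. ∎

**Lemma 6** (The response is affine). *Let $H,H'$ be feature vectors. For $i=1,2,3$, let $\phi_i$ be a smooth $\mathbb R^{d+1}$-valued map near $w_i^0\in\mathbb R^{d+1}$. Suppose that, for each $S\subseteq\{1,2,3\}$,*
$$
\mathbb E\prod_{i\in S}\sigma(w_i\cdot\tilde H)-\mathbb E\prod_{i\in S}\sigma(\phi_i(w_i)\cdot\tilde H') \tag{5}
$$
*is flat at $w^0$. Then $D\phi_1(w_1^0)$ is invertible, and all higher derivatives of $\phi_1$ vanish at $w_1^0$.*

*Proof.* Write $J_i=D\phi_i$, and let $\dot\sigma>0$ be the derivative of $\sigma$. Suppose $J_1(w_1^0)u=0$. Differentiate (5) for $S=\{1,2\}$ along $u$ in $w_1$. Lemma 5, applied in $w_2$, gives $(u\cdot\tilde H)\dot\sigma(w_1^0\cdot\tilde H)=0$, so $u=0$. By symmetry, all three $\phi_i$ are local diffeomorphisms.

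The operator $\partial_{w_{1k}}\partial_{w_{2l}}-\partial_{w_{1l}}\partial_{w_{2k}}$ annihilates the first term of (5) for $S=\{1,2,3\}$. This is an equation of the type of John (1938). Apply this operator, followed by any derivative in $w_1$. Since $\phi_3$ is a local diffeomorphism, Lemma 5 applies to $H'$ in the variable $\phi_3(w_3)$. After removing the positive factors $\dot\sigma$, we find that
$$
w_1\mapsto\big(J_1(w_1)^\top\tilde h'\big)\wedge\big(J^\top\tilde h'\big),\qquad J=J_2(w_2^0),
$$
is flat at $w_1^0$ for every $h'$ in the range of $H'$.

So every such $\tilde h'$ is an eigenvector of $J^{-\top}\partial^\alpha J_1(w_1^0)^\top$. The eigenvalue is continuous in $h'$ and takes finitely many values, hence it is a constant $c_\alpha$. The $\tilde h'$ span, so $\partial^\alpha J_1(w_1^0)=c_\alpha J$.

Put $\chi=J^{-1}\phi_1$. At $w_1^0$, the derivative $\partial^\alpha\partial_k\chi_l$ equals $c_\alpha$ if $k=l$, and zero otherwise. If $\alpha=\beta+1_k$, choose $l\ne k$. Then
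$$
c_\alpha=\partial^\beta\partial_k\partial_l\chi_l=\partial^{\beta+1_l}\partial_k\chi_l=0.\qquad∎
$$

### A.4 Proof of Theorem 1, conclusion 1)

Suppose $\mathcal B$ is not null, and take $\psi$ from Lemma 4. By Fubini's theorem, fix $\theta,w_4,\dots,w_p$ so that the slice of $E$ in $v=(w_1,w_2,w_3)$ has positive measure. Keep only its density points, and call this set $E$. A smooth function vanishing on $E$ has zero gradient on $E$. By iteration, it is flat at every point of $E$.

**Freezing the competing network.** Let $Y'(v)$ be the logits of the competitor, and put $H'(v)=(Y_4',\dots,Y_{d+3}')$. Then $Y_j'=\Phi_j(v)\cdot\tilde H'(v)$. Here $\Phi_j$ is the smooth vector of coordinates of $w_j'$ in the basis $e_0,w_4',\dots,w_{d+3}'$.

Let $i\le3$. The true $G_{-i}$ does not depend on $w_i$. So on $E$, a derivative of $\psi$ in $w_i$, with output $i$ omitted, lies in $\ker dG_{-i}$. By Lemma 1, it lies in $K$. This has two consequences on $E$.

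- The derivative of $\mathbb E\varphi(H'(v))$ in $v$ vanishes for all $\varphi$ as in Proposition 1.
- We have $\partial_{w_i}\Phi_j=0$ for $j\ne i$. Indeed, the motion $\dot w_j'=Ba_j'$ is linear and fixes $e_0$, so it preserves linear relations among $e_0$ and the $w_j'$, $j\neq i$.

Fix $v^0\in E$ and put $H'=H'(v^0)$. Let $\phi_j$ be $\Phi_j$ with all arguments other than $w_j$ frozen at $v^0$. The derivatives just listed are flat at $v^0$. By the chain rule, (5) is therefore flat in $v$ at $v^0$, for every $S\subseteq[p]$.

**Analytic continuation.** By Lemma 6, the Taylor series of $\phi_1$ is $J_1(w_1-w^*)$ for some $w^*$ and some invertible $J_1$. Put $g=J_1^\top\tilde H'$. By (M3), $\tilde H$ and $g$ are bounded, so the expectations below are analytic in $w\in\mathbb R^{d+1}$. With $Y,Y'$ evaluated at $v^0$, we obtain for all $w$ and all $j\ne1$
$$
F(w):=\mathbb E\sigma(w\cdot\tilde H)=\mathbb E\sigma((w-w^*)\cdot g), \tag{6}
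$$
$$
\mathbb E[\sigma(w\cdot\tilde H)\sigma(Y_j)]=\mathbb E[\sigma((w-w^*)\cdot g)\sigma(Y_j')]. \tag{7}
$$

By (6), $F(-w)=1-F(w)=F(2w^*-w)$. So $F$ has period $2w^*$. For every $t$,
$$
\sigma(t)=\lim_{k\to\infty}F(te_0+2kw^*)=P(w^*\cdot\tilde H>0)+\sigma(t)\,P(w^*\cdot\tilde H=0).
$$
Hence $w^*\cdot\tilde H=0$ almost surely, and $w^*=0$.

**Matching the laws.** All odd Taylor coefficients of $\sigma$ at 0 are nonzero. So (6) shows that the laws $\nu$ of $\tilde H$ and $\nu'$ of $g$ have the same moments of odd total degree. Write $\check\nu$ for the reflection of $\nu$ through the origin. Both supports are compact, so $\nu-\check\nu=\nu'-\check\nu'$.

Each of $\nu,\nu'$ lives on an affine hyperplane that misses the origin, and so is singular to its reflection. Uniqueness of the Jordan decomposition gives $\nu=\nu'$.

Finally, write $Y_j'=u_j\cdot g$. We have $u_1=w_1^0$. For $j\neq1$, equation (7) and Lemma 5 give $\sigma(u_j\cdot\tilde H)=\sigma(Y_j)$. Thus $Y'\overset d=Y$, contradicting Lemma 4. ∎

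### A.5 Proof of Theorem 1, conclusion 2)

Suppose $\mathcal B$ is not meagre. By Lemma 4, fix $\theta$ and open balls $U_i$, with centers $w_i^0$, such that $\{\theta\}\times\prod_iU_i\subseteq E$. Let $Y'(w)$ be the logits of the competitor. As in Sec. A.4, Lemma 1 shows that the law of $Y_{-i}'(w)$ does not depend on $w_i$.

**Step 1: one network serves for all $w$.** Let $H'$ be the last hidden layer of the competitor at $w^0$. Move only $w_i$. The logit $Y_i'$ is an affine function of $d$ other logits, with smooth coefficients, and the joint law of the other logits is unchanged. Applying these coefficients to the logits at $w^0$ defines a smooth map $\phi_i$. With these maps,
$$
Y'(w)\overset d=\hat Y(w):=(\phi_j(w_j)\cdot\tilde H')_{j\in[p]} \tag{8}
$$
whenever at most one output has moved. Shrink the balls so that any $d$ coordinates of $\hat Y$ determine $H'$ affinely.

We extend (8) by induction on the number of moved outputs. Suppose $i\ne j$ have both moved. Resetting $w_i$ shows $Y_{-i}'\overset d=\hat Y_{-i}$, and resetting $w_j$ shows $Y_{-j}'\overset d=\hat Y_{-j}$. Now $\hat Y_i$ is an affine function of the coordinates other than $i,j$. By the second equality, $Y'$ satisfies the same relation. The first equality then gives (8).

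So (5) vanishes on $\prod_iU_i$ for every $S\subseteq[p]$. By Lemma 6, each $\phi_i$ is affine, with invertible linear part $J_i$. It remains to show $J_ie_0=e_0$.

**Step 2: an integer relation.** Choose rational $w_i\in U_i$ for $i\le d+2$, any $d+1$ of them independent. There are nonzero integers $c_i$ with $\sum_ic_iw_i=0$ and $c_1\ge2$. For an integer $c\ge1$ and real $\gamma$, define
$$
Q_c(t)=\prod_{j=1}^{c-1}(1-t/j),\qquad P_c^\gamma=Q_c(\gamma\partial)\sigma,\qquad P_{-c}^\gamma=Q_c(-\gamma\partial)(1-\sigma).
$$
These functions are analytic, and nonzero because $P_{\pm c}^\gamma(y)\to1$ as $y\to\pm\infty$. From $\partial\sigma=\sigma(1-\sigma)$, we get $P_c^1=\sigma^c$ and $P_{-c}^1=(1-\sigma)^c$. Their ratio is $e^{cy}$. Hence
$$
\prod_{i\le d+2}P_{c_i}^1(Y_i)=\prod_{i\le d+2}P_{-c_i}^1(Y_i)\qquad\text{whenever }\sum_ic_iw_i=0.
$$

Both sides are obtained from products of sigmoids by linear combination and differentiation in the biases. Apply the same operations to (5), with an extra factor for output $d+3$. On the competing side, $\partial_{b_i}$ acts as $\gamma_i\partial$, where $\gamma_i=(J_ie_0)\cdot\tilde h'$. Lemma 5, applied to output $d+3$, yields
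$$
\prod_{i\le d+2}P_{c_i}^{\gamma_i}(\phi_i(w_i)\cdot\tilde h')=\prod_{i\le d+2}P_{-c_i}^{\gamma_i}(\phi_i(w_i)\cdot\tilde h'). \tag{9}
$$
This holds for every $h'$ in the range of $H'$, and all $w_i\in U_i$ with $\sum_ic_iw_i=0$.

**Step 3: biases correspond to biases.** Fix $h'$ with $\gamma:=\gamma_1\neq0$, and write $c=c_1$. Choose $u$ with $(J_iu)\cdot\tilde h'\ne0$ for all $i$. Replace $w_i$ by $w_i+t_iu/c_i$, where the $t_i$ are small and sum to zero. On an open set of such $t$, no factor in (9) vanishes.

Take logarithms of absolute values, and apply $(\partial_{t_1}-\partial_{t_2})(\partial_{t_1}-\partial_{t_3})$. This shows that $\log|P_c^\gamma/P_{-c}^\gamma|$ is affine on an interval. By analyticity, $P_c^\gamma(y)=Ce^{\kappa y}P_{-c}^\gamma(y)$ for all $y$, with $C\ne0$. For $y<0$, this reads
$$
\sum_{k\ge1}(-1)^{k-1}Q_c(\gamma k)e^{ky}=Ce^{\kappa y}\sum_{k\ge0}(-1)^kQ_c(-\gamma k)e^{ky}.
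$$
So $\kappa$ is the least positive integer with $Q_c(\gamma\kappa)\ne0$, and the polynomials $Q_c(t+\gamma\kappa)$ and $Q_c(-t)$ are proportional. Comparing their smallest roots gives $\gamma\kappa=c$. If $\kappa=1$, then $\gamma=c$. Otherwise $Q_c(\gamma)=0$. In both cases $\gamma$ is a positive integer.

Thus $\gamma_1$ takes nonnegative integer values on the connected range of $H'$, and so it is constant. By non-degeneracy and the invertibility of $J_1$, we get $J_1e_0=\gamma e_0$ for a positive integer $\gamma$.

Steps 2 and 3 use only the vanishing of (5) with invertible affine $\phi_i$. We may therefore exchange the two models, and find that $1/\gamma$ is a positive integer too. Hence $J_1e_0=e_0$. The same holds for every output.

**Step 4: deconvolution.** At $w^0$, we now have
$$
\mathbb E\prod_{i\in[p]}\sigma(Y_i+t_i)=\mathbb E\prod_{i\in[p]}\sigma(Y_i'+t_i)
$$
for small $t$, and by analyticity for all $t$. These are the distribution functions of $\varepsilon-Y$ and $\varepsilon-Y'$, where $\varepsilon$ is an independent vector of i.i.d. logistic variables. The characteristic function of $\varepsilon$ has no zeros. So $Y\overset d=Y'$, contradicting Lemma 4. ∎

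### A.6 Remaining proofs

**Proof of Corollary 1.** The alphabet is finite, so the KL divergence from the empirical law to the true law tends to zero almost surely. The divergence to the fitted law is no larger. Hence every limit point $\omega'$ of the estimates has $G(\omega')=G(\omega)$, and so has the true logit law. Compactness and weak continuity of the logit law in $\omega$ finish the proof. ∎

**Proof of Theorem 2.** In segment $u$, absorb $\mu_u$ and $s_u$ into the first layer. This turns the segment into model (1), through a linear bijection $\omega\mapsto\omega_u$ of $\Omega$. Exclude the $m$ preimages of $\mathcal B$. By Theorem 1, the excluded set is as stated. For every other $\omega$, the logit laws of the two models agree in each segment.

The rest is the argument of Khemakhem et al. (2020) and Sorrenson et al. (2020). The map $\mathcal A=f_\omega^{-1}\circ f_{\omega'}$ is Borel and injective, is defined almost everywhere, and sends $\pi_u'$ to $\pi_u$. Therefore
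$$
\log\frac{d\pi_u}{d\pi_1}(\mathcal A(z))=\log\frac{d\pi_u'}{d\pi_1'}(z)\quad\text{almost everywhere}.
$$
By (D1), each $\mathcal A_j$ and each $\mathcal A_j^2$ is almost everywhere an affine function of $(z_l,z_l^2)_{l\le n}$. A polynomial whose square has this form is affine in a single coordinate. Since $\pi_1$ has a density, the resulting affine map is invertible, and so has the form $\Pi Dz+c$. By continuity, $f_{\omega'}=f_\omega\circ\mathcal A$ everywhere. ∎

**Proof of Proposition 2.** Consider the open set where the first-layer weights are positive and distinct, the weights entering $h_1$ are positive, and the $a_i$ span $\mathbb R^2$. There $h_1$ is strictly increasing, so the decoder is injective. The $k$ first-layer units are linearly independent, because their derivatives decay at different exponential rates.

Let $\beta\in\mathbb R^k$ be the weights entering $h_2$. The derivative in $\beta$ of the observed probabilities has rank at most $m(2^p-1)<k$. This rank is constant on a nonempty open subset. At each point of that subset, the constant rank theorem gives some $\beta'\ne\beta$ with the same probabilities.The two networks have the same $h_1$ and different $h_2$. Their ranges are thus graphs of different continuous functions on the same interval. The common output layer is injective, so the decoders have different ranges and different logit laws. ∎
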